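\documentclass[12pt,letterpaper]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{assumption}{Assumption}
\renewcommand{\theassumption}{A\arabic{assumption}}
\newcommand{\e}{\epsilon}
\newcommand{\LM}{\mathcal L}
\newcommand{\KL}{\mathrm{KL}}

\title{Finite-sample validity of fractional order statistic\\ confidence intervals for quantiles}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hutson's confidence interval for a quantile replaces two unobservable fractional order statistics by linear interpolations. Goldman and Kaplan showed that the leading term of its coverage error is non-negative. We ask when the error itself is non-negative. If the distribution function and the survival function are both log-concave, we prove that the interval never under-covers at confidence levels of $95\%$ or more, for every sample size and quantile at which it can be computed. For other distributions, validity is governed by the Cs\"org\H{o}--R\'ev\'esz constant. We give nearly matching finite-sample bounds on its critical value. The largest constant that guarantees coverage $1-\alpha$ at all sample sizes and quantiles is asymptotic to $\log_2(1/\alpha)/[2\log\log(1/\alpha)]$ as $\alpha\to0$. We also give a closed-form calibration with guaranteed coverage and $O(n^{-3/2})$ over-coverage, and joint intervals for local conditional quantiles.
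\end{abstract}

\section{Introduction}

Two order statistics form a confidence interval (CI) for a quantile whose coverage probability (CP) is the same under every continuous distribution. Only finitely many confidence levels arise this way, so it is common to interpolate. Hutson (1999) chooses fractional ranks that would give exact CP if the `ideal' fractional order statistics of Stigler (1977) could be observed, and then interpolates linearly at those ranks. This paper is about whether that substitution loses the finite-sample guarantee.

The question is suggested by a sign. Goldman and Kaplan (2017, Thm.~4) show that a one-sided Hutson CI for the $p$-quantile, with interpolation weight $\e$, has CP
\begin{equation}\label{eq:GK}
1-\alpha+\frac{\e(1-\e)z_{1-\alpha}\phi(z_{1-\alpha})}{p(1-p)}\,n^{-1}+O\bigl(n^{-3/2}[\log n]^3\bigr).
\end{equation}
The $n^{-1}$ term is non-negative for $\alpha\le1/2$. This does not give the sign of the error at any particular $n$. It does not even do so for all large $n$, because $\e(1-\e)$ varies with $n$ and the remainder may dominate. We ask whether an exact inequality lies behind \eqref{eq:GK}, and for which distributions.

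Our first answer is that the two-sided CI has at least its nominal CP whenever $\alpha\le0.05$ and the distribution is bi-log-concave (Theorem~\ref{thm:main}). That class contains every log-concave density and some multimodal ones. The result covers all $n$ and $p$ for which the CI is defined, from the median of six observations to extreme quantiles of very large samples. The procedure is not modified in any way.

Our second answer allows heavy tails. The relevant feature of the distribution turns out to be the constant $\gamma(F)=\sup F(1-F)|f'|/f^2$, which Cs\"org\H{o} and R\'ev\'esz (1978) introduced for strong approximation of the quantile process. For given $n$, $p$, and pair of adjacent order statistics, we bound the critical value of $\gamma(F)$ from both sides (Theorem~\ref{thm:CR}). Consequently every $F$ with $\gamma(F)<\infty$ has a confidence level above which Hutson's CI never under-covers. Theorem~\ref{thm:threshold} gives the trade-off between $\gamma(F)$ and $\alpha$, with its exact leading constant.

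Earlier accuracy results for interpolated CIs are approximations. Hettmansperger and Sheather (1986) and Nyblom (1992) propose weights based on binomial probabilities. Beran and Hall (1993) obtain $O(n^{-1})$ coverage error, which Ho and Lee (2005) reduce to $O(n^{-3/2})$ by analytic calibration and to $O(n^{-25/14})$ by a smoothed bootstrap. Smoothed empirical likelihood can reach $O(n^{-2})$ (Chen and Hall, 1993). None of these rates bounds the CP below by its nominal value in a given sample. Frey and Zhang (2017) show that, without assumptions on the distribution, interpolation guarantees no CP beyond those already available from order statistics. Some restriction like ours is therefore necessary.

The closest finite-sample work is on tolerance limits under a monotone hazard rate, by Hanson and Koopmans (1964) and Barlow and Proschan (1966). From it we take the device of reducing to the exponential distribution by convexity. Those limits are calibrated to the exponential by design. Hutson's CI is calibrated to a beta distribution with fractional parameters, and we know of no earlier finite-sample comparison with that distribution. D\"umbgen, Kolesnyk, and Wilke (2017) introduced bi-log-concavity, and Laha, Miao, and Wellner (2021) extended it and related it to $\gamma(F)$. Both papers use the shape constraint to tighten confidence bands for $F$.

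Section~\ref{sec:theory} compares interpolated and ideal fractional order statistics. Sections~\ref{sec:uncond} and~\ref{sec:cond} draw the consequences for unconditional and conditional inference. Appendix~\ref{app} has the proofs.

Throughout, $q=1-p$; $\phi$ and $\bar\Phi$ are the standard normal density and survival function, and $z_a$ is the standard normal $a$-quantile; $\beta(a,b)$ is a beta distribution or random variable; and $\psi$ is the digamma function. The logarithmic mean is $\LM(x,y)=(y-x)/\log(y/x)$, with $\LM(x,x)=x$. Finally, $\KL(u,p)=u\log(u/p)+(1-u)\log[(1-u)/(1-p)]$.

\section{Fractional order statistic inequalities}\label{sec:theory}

Let $X_{n:1}\le\dots\le X_{n:n}$ be the order statistics of a sample from $F$, let $Q=F^{-1}$, and let $\xi=Q(p)$ with $p\in(0,1)$. For a rank $r\in[1,n]$, put
\[
k=\lfloor r\rfloor,\qquad \e=r-k,\qquad m=n-k,
\]
and define
\[
T(r)=(1-\e)X_{n:k}+\e X_{n:k+1},\qquad S(r)=P\bigl(\beta(r,n+1-r)>p\bigr).
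\]
The ideal fractional order statistic of rank $r$ is distributed as $Q(\beta(r,n+1-r))$, so $S(r)$ is the probability that it exceeds $\xi$. The function $S$ is continuous and strictly increasing.

The first of the following assumptions is maintained throughout. The other two are alternatives.

\begin{assumption}\label{a:iid}
$X_1,\dots,X_n$ are iid with continuous distribution function $F$.
\end{assumption}
\begin{assumption}[bi-log-concavity]\label{a:blc}
(i) $1-F$ is log-concave; (ii) $F$ is log-concave.
\end{assumption}
\begin{assumption}\label{a:CR}
On $\{x:0<F(x)<1\}$, $F$ has a positive, locally absolutely continuous density $f$, and
\[
\gamma(F)\equiv\operatorname*{ess\,sup}_{0<F(x)<1}F(x)\bigl(1-F(x)\bigr)\frac{|f'(x)|}{f(x)^2}<\infty .
\]
\end{assumption}

Bi-log-concave distributions have $\gamma(F)\le1$. The $t_\nu$ distribution and the Pareto distribution with index $\nu$ have $\gamma(F)\le1+1/\nu$; see Laha et al.\ (2021, Cor.~4), who write $\tilde\gamma$ for our $\gamma$.

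\begin{defn}
The rank $r$ is \emph{conservative} (for $F$, $n$, and $p$) if $P(T(r)>\xi)\le S(r)$.
\end{defn}

Integer ranks are conservative with equality, so suppose $0<\e<1$. Let $N=\#\{i:X_i\le\xi\}$ and $b_k=P(N=k)=S(k+1)-S(k)$. We have $T(r)>\xi$ if $N<k$, and $T(r)\le\xi$ if $N>k$. Given $N=k$, the gaps $A=\xi-X_{n:k}$ and $B=X_{n:k+1}-\xi$ are independent, with
\begin{equation}\label{eq:gaps}
P(A>x)=\Bigl(\frac{F(\xi-x)}{p}\Bigr)^{k},\qquad P(B>x)=\Bigl(\frac{1-F(\xi+x)}{q}\Bigr)^{m}.
\end{equation}
From now on $A$ and $B$ have these conditional distributions. Then
\begin{equation}\label{eq:decomp}
P(T(r)>\xi)=S(k)+b_k\pi^L(\e),\qquad S(r)=S(k)+b_k\pi^I(\e),
\end{equation}
where $\pi^L(\e)=P\bigl(A/(A+B)<\e\bigr)$ and the second equation defines $\pi^I$. The rank is conservative if and only if $\pi^L(\e)\le\pi^I(\e)$.

We separate these two functions by a member of the family
\[
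g_R(\e)=\frac{R^\e-1}{R-1},\qquad R>0,\qquad g_1(\e)=\e .
\]
The comparison on the ideal side does not involve $F$.

\begin{proposition}\label{prop:ideal}
Let $1\le k\le n-1$ and $0<\e<1$.
\begin{enumerate}[(i)]
\item $g_{R_+}(\e)\le\pi^I(\e)\le g_{R_-}(\e)$, where $R_+=\dfrac{(m+1)p}{kq}$ and $R_-=\dfrac{mp}{(k+1)q}$.
\item $g_R(\e)\le\pi^I(\e)$ whenever $R\ge\dfrac{m+1-\e/2+1/(8m+8)}{k+\e/2}\cdot\dfrac pq$.
\end{enumerate}
\end{proposition}

Under an increasing hazard rate, a rank is conservative once it is a bounded distance below the target.

\begin{theorem}\label{thm:rank}
Under Assumption~\ref{a:blc}(i), every rank $r\in[1,n-4]$ with
\begin{equation}\label{eq:rank}
r\le(n-1)p-1
\end{equation}
is conservative. The statement becomes false if the right-hand side of \eqref{eq:rank} is raised to $(n-1)p-1/4$.
\end{theorem}

For other distributions, the required distance depends on $\gamma(F)$.

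\begin{theorem}\label{thm:CR}
Let $1\le k\le n-1$.
\begin{enumerate}[(i)]
\item Every $r\in[k,k+1]$ is conservative if Assumption~\ref{a:CR} holds with
\[
\gamma(F)\le\LM\bigl(kq,(m+1)p\bigr)-kq-1 .
\]
\item Let $\gamma\ge0$ satisfy
\[
\gamma>\LM\bigl((k+1)q,mp\bigr)-(k+1)q+p .
\]
Then there is an $F$ with $\gamma(F)=\gamma$ for which no $r<k+1$ sufficiently close to $k+1$ is conservative.
\end{enumerate}
\end{theorem}

For fixed $p$ and $z>0$, and $k=np-z\sqrt{npq}+O(1)$, both bounds equal $(z/2)\sqrt{npq}+O(1)$. They are also close in moderate samples. The $95\%$ CI for the median with $n=100$ has $k=40$, and the bounds are $3.88$ and $4.95$. That CI is thus valid for the Cauchy distribution, and for every $t_\nu$ with $\nu\ge0.35$.

\section{Guaranteed coverage: unconditional}\label{sec:uncond}

Hutson's equal-tailed CI is
\begin{equation}\label{eq:CI}
\bigl[T(r^l),\,T(r^h)\bigr],\qquad S(r^l)=\alpha/2,\quad S(r^h)=1-\alpha/2 .
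\end{equation}
Since $S(1)=q^n$ and $S(n)=1-p^n$, both ranks exist in $[1,n]$ exactly when
\[
\max\{p^n,q^n\}\le\alpha/2 .
\]
In that case we call the CI \emph{computable}. The upper endpoint for $(X,p)$ is the negative of the lower endpoint for $(-X,q)$. This reflection preserves computability, Assumption~\ref{a:blc}, and $\gamma(F)$, so it is enough to study lower endpoints.

Computability keeps $p$ far enough from $0$ and $1$ for the rank condition to hold.

\begin{lemma}\label{lem:rank}
If $\alpha\le0.05$ and the CI is computable, then $r^l\le(n-1)p-1\le n-4$.
\end{lemma}

Theorem~\ref{thm:rank}, Lemma~\ref{lem:rank}, and reflection immediately give the main result.

\begin{theorem}\label{thm:main}
Let Assumption~\ref{a:blc} hold and let $\alpha\le0.05$. For all $n$ and $p$ such that the CI in \eqref{eq:CI} is computable,
\[
P\bigl(T(r^l)>\xi\bigr)\le\alpha/2\qquad\text{and}\qquad P\bigl(T(r^h)<\xi\bigr)\le\alpha/2 .
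\]
In particular, its CP is at least $1-\alpha$.
\end{theorem}

We do not claim that $0.05$ is the largest possible value. Some restriction is needed for the separate tail bounds: the example in the proof of Theorem~\ref{thm:rank} violates the first of them at $\alpha/2\approx0.34$. At other levels, and for one-sided CIs, Theorem~\ref{thm:rank} can be applied directly, since its conditions involve only $n$, $p$, and $\alpha$.

We next ask how large a class of distributions has a guarantee at all $n$ and $p$ simultaneously. Let $\gamma^*(\alpha)$ be the supremum of those $\gamma\ge0$ for which \eqref{eq:CI} has CP at least $1-\alpha$ whenever it is computable and $F$ satisfies \ref{a:CR} with $\gamma(F)\le\gamma$. Put $\gamma^*(\alpha)=0$ if there is no such $\gamma$.

\begin{theorem}\label{thm:threshold}
As $\alpha\to0$,
\[
\gamma^*(\alpha)=\bigl(1+o(1)\bigr)\frac{\log_2(1/\alpha)}{2\log\log(1/\alpha)} .
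\]
In particular, each $F$ satisfying \ref{a:CR} has an $\alpha_0>0$, depending only on $\gamma(F)$, such that every computable CI \eqref{eq:CI} with $\alpha\le\alpha_0$ has CP at least $1-\alpha$.
\end{theorem}

One might expect extreme quantiles to be the obstacle. The proof shows that the threshold is attained near the median, at a sample size slightly above the smallest computable one.

Hutson's CI over-covers by order $n^{-1}$. The calibration of Goldman and Kaplan (2017) removes that term, and with it the margin of safety: their supplemental appendix reports simulated CP $0.942$ for a nominal $95\%$ CI for a normal median with $n=10$. A different calibration removes the term and keeps the guarantee. Given a tail probability $a\in[q^n,1-p^n)$, let $k$ satisfy $S(k)\le a<S(k+1)$, and set
\begin{equation}\label{eq:calib}
\theta=\frac{a-S(k)}{b_k},\qquad \e_a=\frac{mp\,\theta}{mp\,\theta+(kq+1)(1-\theta)} .
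\end{equation}
This is the weight of Nyblom (1992) with $kq+1$ in place of $kq$.

\begin{theorem}\label{thm:calib}
Under Assumption~\ref{a:blc},
\[
0\le a-P\bigl(T(k+\e_a)>\xi\bigr)\le\frac{b_k}{4}\Bigl(\frac1{kq}+\frac1{mp}\Bigr).
\]
\end{theorem}

Using $a=\alpha/2$ and reflecting gives a two-sided CI that is valid at every level for which it is computable. For fixed $p$ and $\alpha$, its over-coverage is $O(n^{-3/2})$ uniformly over the bi-log-concave class. The density need not be differentiable at $\xi$, so the Laplace median is included.

\section{Guaranteed coverage: conditional}\label{sec:cond}

Let $(Y_i,X_i)$ be iid, where $X_i\in\mathbb R^d$ is now a covariate and $Y_i$ is the outcome. Goldman and Kaplan (2017) apply \eqref{eq:CI} to the outcomes whose covariates fall in a window, and they suggest forming a band from a growing number of windows. The error rate per window then tends to zero, a case that \eqref{eq:GK} does not cover. Our inequalities do cover it.

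Fix disjoint windows $C_1,\dots,C_J$ of positive probability. Let $F_j$ be the distribution function of $Y$ given $X\in C_j$, assumed continuous, and let $\xi_j$ be its $p$-quantile. Put $\alpha_J=1-(1-\alpha)^{1/J}$. Let $[L_j,H_j]$ be the level $1-\alpha_J$ Hutson CI from the $j$th local sample, or the whole line if that CI is not computable.

\begin{corollary}\label{cor:cond}
Suppose either that $\alpha_J\le0.05$ and every $F_j$ is bi-log-concave, or that every $F_j$ satisfies \ref{a:CR} with $\gamma(F_j)<\gamma^*(\alpha_J)$. Then, for every $n$,
\[
P\bigl(\xi_j\in[L_j,H_j]\text{ for all }j\bigr)\ge1-\alpha .
\]
\end{corollary}

To see this, condition on which observations fall in which window. The local samples are then independent iid samples, so the joint CP is at least $(1-\alpha_J)^J$.

The $F_j$ are bi-log-concave if $(Y,X)$ has a log-concave density and the windows are convex, because marginals of log-concave functions are log-concave (Pr\'ekopa, 1973). The second condition holds for all large $J$ if the $\gamma(F_j)$ stay bounded.

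The corollary concerns local quantiles, so smoothing bias must be handled separately. Note that $\xi_j$ lies between the infimum and supremum over $x\in C_j$ of the conditional quantile $Q_{Y|X}(p;x)$. Widening $[L_j,H_j]$ by a known bound on the oscillation over $C_j$ therefore gives a finite-sample uniform band on the union of the windows. If $d=1$, the windows are consecutive intervals, and $Q_{Y|X}(p;\cdot)$ is non-decreasing, one can instead use $[L_{j-1},H_{j+1}]$ on $C_j$, with $L_0=-\infty$ and $H_{J+1}=\infty$.

\section{Conclusion}

The non-negative leading term in the coverage error of Hutson's CI reflects an exact inequality. At confidence levels of $95\%$ and above, it holds for all bi-log-concave distributions at every computable $n$ and $p$. As the level rises it extends to all distributions with a finite Cs\"org\H{o}--R\'ev\'esz constant, at a rate that we have determined.

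We have not found the lowest confidence level at which Theorem~\ref{thm:main} holds, nor the value of $\gamma^*(0.05)$. It would be useful to know whether the $95\%$ CI is valid for the Cauchy distribution at every computable $n$ and $p$.

\appendix
\section{Proofs and additional lemmas}\label{app}

\subsection*{Proof of Proposition~\ref{prop:ideal}}

We use the representation of Jones (2002). If $U_{n:j}$ are uniform order statistics and $C\sim\beta(\e,1-\e)$ is independent of them, then $(1-C)U_{n:k}+CU_{n:k+1}\sim\beta(r,n+1-r)$. For uniform data the gaps in \eqref{eq:gaps} are $pV$ and $qV'$, with independent $V\sim\beta(1,k)$ and $V'\sim\beta(1,m)$. Let $H$ be the distribution function of $W=pV/(qV')$. The density of $C/(1-C)$ is $c_\e y^{\e-1}/(1+y)$, where $1/c_\e=\Gamma(\e)\Gamma(1-\e)$. Hence
\[
\pi^I(\e)=c_\e\int_0^\infty\frac{y^{\e-1}}{1+y}H(y)\,dy .
\]
From $c_\e\int_0^\infty y^{\e-1}(y+R)^{-1}dy=R^{\e-1}$ and partial fractions,
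\begin{equation}\label{eq:diff}
\pi^I(\e)-g_R(\e)=c_\e\int_0^\infty\frac{y^{\e-1}}{1+y}\Bigl[H(y)-\frac{y}{y+R}\Bigr]dy .
\end{equation}

Write $H(y)=y/(y+\rho(y))$. We claim that $\rho$ is non-increasing, with $\rho(0+)=R_+$ and $\rho(\infty)=R_-$. Put $c=qy/p$. For $c<1$,
\[
H(y)=kc\int_0^1(1-cv)^{k-1}(1-v)^m dv,\qquad 1-H(y)=m\int_0^1(1-cv)^k(1-v)^{m-1}dv .
\]
Substituting $x=(1-cv)/(1-v)$ shows that $\rho(y)$ is $mp/(kq)$ times the mean of the density proportional to $x^{k-1}(x-c)^{-n-1}$ on $(1,\infty)$. For $c<c'<1$, the likelihood ratio is proportional to $[(x-c)/(x-c')]^{n+1}$, which decreases in $x$. So the mean decreases in $c$, starting from $(m+1)/m$ at $c=0$. For $c>1$ we have $\rho(y)=1/\tilde\rho(1/y)$, where $\tilde\rho$ is the same function with $(k,p)$ and $(m,q)$ exchanged. Continuity at $c=1$ completes the proof of the claim. Part (i) now follows from \eqref{eq:diff}.

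For part (ii), the beta moments of $V$ and $V'$ give
\[
c_\e\int_0^\infty y^{\e-2}H(y)\,dy=\frac{c_\e E(W^{\e-1})}{1-\e}
=\Bigl(\frac qp\Bigr)^{1-\e}\frac{\Gamma(k+1)}{\Gamma(k+\e)}\,\frac{\Gamma(m+1)}{\Gamma(m+2-\e)} .
\]
The inequality of Kershaw (1983) states that $\Gamma(k+1)/\Gamma(k+\e)\ge(k+\e/2)^{1-\e}$. With $x=m+(3-\e)/2$, concavity of $\psi$ and the standard bound $\psi(x)\le\log x-1/(2x)$ give
\[
\Bigl(\frac{\Gamma(m+2-\e)}{\Gamma(m+1)}\Bigr)^{1/(1-\e)}\le e^{\psi(x)}\le x-\frac12+\frac1{8x}\le m+1-\frac\e2+\frac1{8m+8}.
\]
For $R$ as in part (ii), it follows that
\[
\int_0^\infty y^{\e-2}\Bigl[H(y)-\frac y{y+R}\Bigr]dy\ge0 .
\]
By the claim, the bracket changes sign at most once, from negative to positive. The integral therefore stays non-negative when the integrand is multiplied by the positive increasing function $y/(1+y)$. This turns it into the integral in \eqref{eq:diff}. \qed

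\subsection*{Lemma for increasing hazard rates}

Part (i) below is the classical reduction mentioned in the introduction. Part (iii) is a variation-diminishing argument in the sense of Karlin (1968).

\begin{lemma}\label{lem:exp}
Let $1\le k\le n-1$, $0<\e<1$, and let Assumption~\ref{a:blc}(i) hold.
\begin{enumerate}[(i)]
\item $\pi^L(\e)$ is at most its value under the standard exponential distribution.
\item With $\pi=\pi^L(\e)$,
\begin{equation}\label{eq:lyap}
mp\le\frac{\e}{1-\e}\Bigl[kq\,\frac{1-\pi}{\pi}+\log\frac1\pi\Bigr].
\end{equation}
\item For the exponential distribution and fixed $n$ and $r$, if $r$ is conservative at $p_0$, then it is conservative at every $p>p_0$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) The function $\Lambda=-\log(1-F)$ is convex and non-decreasing, and the $\Lambda(X_i)$ are standard exponential. If $T(r)>\xi$, then
\[
(1-\e)\Lambda(X_{n:k})+\e\Lambda(X_{n:k+1})\ge\Lambda(T(r))\ge\log(1/q).
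\]
Now apply \eqref{eq:decomp}.

(ii) The right-hand side of \eqref{eq:lyap} decreases in $\pi$, so by (i) we may take $F$ exponential. Then $B$ is exponential with rate $m$, and $\pi=E(e^{-sA})$ with $s=m(1-\e)/\e$. The density $f_A$ satisfies $kq\,P(A>x)=(e^{-x}-q)f_A(x)$. Multiplying by $e^{-sx}$, integrating, and using Jensen's inequality,
\[
q\pi+\frac{kq(1-\pi)}{s}=E\bigl(e^{-(s+1)A}\bigr)\ge\pi^{1+1/s}\ge\pi\Bigl(1-\frac1s\log\frac1\pi\Bigr).
\]
Multiplying by $m/\pi$ and rearranging gives \eqref{eq:lyap}.

(iii) We have $T(r)=X_{n:k}+Z^L$, where $Z^L$ is independent of $X_{n:k}$ and exponential with rate $m/\e$. A product of independent $\beta(m+1,k)$ and $\beta(m+1-\e,\e)$ variables is $\beta(m+1-\e,k+\e)$. So the ideal statistic is distributed as $X_{n:k}+Z^I$, with independent $Z^I=-\log\beta(m+1-\e,\e)$. With $w=e^{-z}$, let
\[
G(z)=P(Z^I>z)-P(Z^L>z)=P\bigl(\beta(m+1-\e,\e)<w\bigr)-w^{m/\e}.
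\]
The ratio of the $w$-derivatives of the last two terms is proportional to
\[
w^{-(1-\e)(m-\e)/\e}(1-w)^{-(1-\e)},
\]
which is strictly log-convex and tends to infinity at both ends of $(0,1)$. The two terms agree at $w=0$ and $w=1$. Hence there is a $z_0>0$ with $G<0$ on $(0,z_0)$ and $G>0$ on $(z_0,\infty)$.

Let $f_k(y)\propto(1-e^{-y})^{k-1}e^{-(m+1)y}$ be the density of $X_{n:k}$, which is log-concave. At $x=\log(1/q)$,
\[
S(r)-P(T(r)>x)=\Delta(x)\equiv\int_0^xG(z)f_k(x-z)\,dz .
\]
Suppose $\Delta(x)\ge0$, so that $z_0<x$, and let $x'>x$. The ratio $\lambda(z)=f_k(x'-z)/f_k(x-z)$ is non-decreasing on $(0,x)$, and $G>0$ on $(x,x')$. Thus $\Delta(x')\ge\lambda(z_0)\Delta(x)\ge0$.
\end{proof}

\subsection*{Proof of Theorem~\ref{thm:rank}}

We may assume $0<\e<1$, so $m\ge5$. By Lemma~\ref{lem:exp}(i,iii), it suffices to treat the exponential distribution with equality in \eqref{eq:rank}, that is, $p=(k+\e+1)/(n-1)$. Put
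\[
K=k+\frac\e2,\qquad M=m+1-\frac\e2+\frac1{48},\qquad R=e^t=\frac{Mp}{Kq},\qquad g=g_R(\e).
\]
Proposition~\ref{prop:ideal}(ii) gives $g\le\pi^I(\e)$. The right-hand side of \eqref{eq:lyap} is strictly decreasing in $\pi$, so $\pi^L(\e)\le g$ will follow from
\begin{equation}\label{eq:goal}
mp-kq\,\omega\ge\frac{\e}{1-\e}\log\frac1g,\qquad\text{where }\omega=\frac{\e(1-g)}{(1-\e)g}.
\end{equation}

First we bound $t$. We have
\[
\delta\equiv Mp-Kq=2p+1+\frac\e2+\frac p{48}>0,\qquad
R=\frac{k+\e+1}{k+\e/2}\cdot\frac{M}{m-2-\e}\le2\cdot\frac{5.5+1/48}{2},
\]
so $0<t<1.71$.

Next, let $\chi(z)=z/(e^z-1)$. This function is convex. It is also log-concave, because $1/\chi(z)=\int_0^1e^{zu}du$. Define
\[
h(z)=\chi'(z)+\frac12=\frac{\sinh z-z}{2(\cosh z-1)},\qquad
v(z)=-\frac{z\chi'(z)}{\chi(z)}=(e^z-1)\Bigl(\frac12-h(z)\Bigr)=\chi(-z)-1 .
\]
Then $h$ is increasing, and $v$ is convex with $v(0)=0$. Moreover $h(z)/z$ decreases on $(0,\infty)$, because the ratio of the coefficients of $z^{2j+1}$ in $\sinh z-z$ and in $z(\cosh z-1)$ is $1/(2j+1)$, which decreases in $j\ge1$.

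Let $\bar h$ be the average of $h$ over $[\e t,t]$. Since $\e/g=\chi(\e t)/\chi(t)$, these facts give
\[
\omega-1=\frac{\e/g-1}{1-\e}=(R-1)\Bigl(\frac12-\bar h\Bigr)\ge v(t),\qquad \bar h\ge\frac{1+\e}2h(t).
\]
Using $Kq(R-1)=\delta$, we obtain
\begin{align*}
mp-kq\,\omega&=\frac12+\frac{3\e}4-\frac p{96}+\delta\bar h+\frac{\e q}2(\omega-1)\\
&\ge0.48+\e\Bigl[\frac34+\Bigl(2p+\frac32\Bigr)h(t)+\frac q2v(t)\Bigr],
\end{align*}
where we used $(2p+1+\e/2)(1+\e)/2\ge\e(2p+3/2)$.

For the other side of \eqref{eq:goal}, use $\LM(\e,1)\ge\sqrt\e$ and log-concavity of $\chi$:
\[
\frac\e{1-\e}\log\frac1g=\frac{\e\log(1/\e)}{1-\e}+\frac\e{1-\e}\log\frac{\chi(\e t)}{\chi(t)}
\le\sqrt\e+\e v(t)\le0.48+\e\,[0.521+v(t)].
\]
The last step holds because $4(0.48)(0.521)>1$. It remains to show that
\begin{equation}\label{eq:last}
\frac{1+p}2v(t)-\Bigl(2p+\frac32\Bigr)h(t)\le0.229 .
\end{equation}
Since $v(1.71)<1.088$ and $h(1.71)>0.259$, we have $v(t)\le1.088\,t/1.71$ and $h(t)\ge0.259\,t/1.71$. The left-hand side of \eqref{eq:last} is therefore at most $(0.1555+0.026p)\,t/1.71<0.19$. This proves the first statement.

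For the second, take $F$ exponential, $r=1+\e$, and $p=\lambda/(n-1)$ with $\lambda=9/4$, so that $r\le(n-1)p-1/4$. Let $E_1,E_2$ be independent standard exponentials. As $n\to\infty$,
\[
P(T(r)>\xi)\to P(E_1+\e E_2>\lambda),\qquad S(r)\to\int_\lambda^\infty\frac{u^\e e^{-u}}{\Gamma(1+\e)}du .
\]
The limits agree at $\e=1$. There the $\e$-derivative of the first is $e^{-\lambda}\lambda^2/2<2.54e^{-\lambda}$. That of the second is
\[
e^{-\lambda}\Bigl[(\lambda+1)\bigl(\log\lambda-\psi(2)\bigr)+1+E\frac1{\lambda+E_1}\Bigr]>2.56e^{-\lambda},
\]
since the expectation is at least $1/(\lambda+1)$. So the first limit exceeds the second for $\e$ slightly below $1$, and such a rank is not conservative for large $n$. \qed

\subsection*{Proof of Theorem~\ref{thm:CR}}

For part (i), write $\pi=\pi^L$ and $\gamma=\gamma(F)$. We derive a differential inequality in $\e$ for $\pi$, and the reverse inequality for $g_{R_+}$.

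Let $w(\tau)=f_A(\e\tau)f_B((1-\e)\tau)$. As the distribution function of $A/(A+B)$, $\pi$ is absolutely continuous on $[0,1]$, with density $\pi'(\e)=\int_0^\infty\tau w(\tau)d\tau$. By \eqref{eq:gaps}, the reciprocal hazard rates of $A$ and $B$ at $x$ are $k^{-1}(F/f)(\xi-x)$ and $m^{-1}((1-F)/f)(\xi+x)$. Conditioning on $A$ and on $B$, respectively, gives
\[
\frac{m\pi}\e=\int\frac{1-F}f\bigl(\xi+(1-\e)\tau\bigr)\,w(\tau)\,d\tau,\qquad
\frac{k(1-\pi)}{1-\e}=\int\frac Ff(\xi-\e\tau)\,w(\tau)\,d\tau,
\]
with both integrals over $\{w>0\}$. Assumption~\ref{a:CR} implies that, almost everywhere,
\[
\Bigl(\frac{1-F}f\Bigr)'\le\frac\gamma p-1\ \text{ to the right of }\xi,\qquad
\Bigl(\frac Ff\Bigr)'\le1+\frac\gamma q\ \text{ to the left of }\xi .
\]
Since $p(1-F)/f$ and $qF/f$ agree at $\xi$,
\[
p\,\frac{1-F}f\bigl(\xi+(1-\e)\tau\bigr)-q\,\frac Ff(\xi-\e\tau)\le\bigl[(1-\e)(\gamma-p)+\e(\gamma+q)\bigr]\tau\le(\gamma+q)\tau .
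\]
Integrating against $w$ yields
\begin{equation}\label{eq:ode}
mp\,\frac\pi\e-kq\,\frac{1-\pi}{1-\e}\le(\gamma+q)\,\pi' .
\end{equation}

The hypothesis forces $R_+=e^t>1$. For $g=g_{R_+}$,
\[
\frac{g}{\e g'}=\int_0^1e^{-\e tu}du\le1,\qquad\frac{1-g}{(1-\e)g'}=\int_0^1e^{(1-\e)tu}du .
\]
Using $mp=kqe^t-p$,
\begin{align*}
\frac1{g'}\Bigl[mp\,\frac g\e-kq\,\frac{1-g}{1-\e}\Bigr]
&\ge kq\int_0^1e^{(1-\e)tu}\bigl(e^{t(1-u)}-1\bigr)du-p\\
&\ge\LM\bigl(kq,(m+1)p\bigr)-kq-p\ \ge\ \gamma+q .
\end{align*}
Combining this with \eqref{eq:ode}, the difference $D=\pi-g$ satisfies
\[
(\gamma+q)D'\ge\Bigl(\frac{mp}\e+\frac{kq}{1-\e}\Bigr)D\quad\text{almost everywhere.}
\]
If $D$ were positive at some point, it would be non-decreasing from there on, contradicting $D(1)=0$. Hence $\pi^L\le g_{R_+}\le\pi^I$ by Proposition~\ref{prop:ideal}(i).

For part (ii), take $Q'(u)=[u/(1-u)]^\gamma$. Since $(f'/f^2)(Q(u))=-Q''(u)/Q'(u)$, this distribution has $\gamma(F)=\gamma$. Its density is non-increasing on its support, so $f_B\le mf(\xi)/q$ and
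\[
1-\pi^L(\e)\le\frac{1-\e}\e\,\frac mq\,f(\xi)E(A),\qquad
f(\xi)E(A)=\int_0^p\Bigl(\frac up\Bigr)^k\frac{Q'(u)}{Q'(p)}\,du .
\]
Substitute $u=pe^{-y}/(q+pe^{-y})$. Then $Q'(u)/Q'(p)=e^{-\gamma y}$ and $|du|=u(1-u)\,dy$. Because $q+pe^{-y}\ge e^{-py}$, we have $u\le pe^{-qy}$ and $1-u\le qe^{py}$. Therefore $f(\xi)E(A)\le pq/[(k+1)q+\gamma-p]$, where the denominator is positive by hypothesis. It follows that
\[
\limsup_{\e\uparrow1}\frac{1-\pi^L(\e)}{1-\e}\le\frac{mp}{(k+1)q+\gamma-p}<\frac{mp}{\LM((k+1)q,mp)}=g_{R_-}'(1).
\]
So $\pi^L(\e)>g_{R_-}(\e)\ge\pi^I(\e)$ for all $\e$ close enough to $1$. \qed

\subsection*{Lemma for beta tail probabilities}

The change of variable in the next proof is the usual one in uniform asymptotics for the incomplete beta function; see Temme (1992).

\begin{lemma}\label{lem:tail}
Let $a,b\ge1$, $\bar n=a+b$, $p\ge a/\bar n$, and $\eta=\sqrt{2\bar n\,\KL(a/\bar n,p)}$. Then
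\[
P\bigl(\beta(a,b)>p\bigr)\ge\exp\Bigl(-\frac1{36a}-\frac1{12b}\Bigr)\,\bar\Phi\Bigl(\eta+\frac1{3\sqrt a}\Bigr).
\]
\end{lemma}

\begin{proof}
For $u>a/\bar n$, put $z=\sqrt{2\bar n\,\KL(a/\bar n,u)}$, $d=\bar nu-a$, and $\zeta=d\sqrt{\bar n/(ab)}$. Then $z\,dz/du=d/[u(1-u)]$. Stirling's formula, whose error in $\log\Gamma(x)$ lies between $0$ and $1/(12x)$, gives
\[
P\bigl(\beta(a,b)>p\bigr)\ge e^{-1/(12a)-1/(12b)}\int_\eta^\infty\phi(z)\,\frac z\zeta\,dz .
\]
Let $\kappa=1/(3\sqrt a)$. By Jensen's inequality and $d\le\zeta\sqrt a$,
\[
z^2=\int_0^d2s\Bigl(\frac1{a+s}+\frac1{b-s}\Bigr)ds\ge\frac{\bar n}{ab}\int_0^d\frac{2s\,ds}{1+s/a}\ge\frac{\zeta^2}{1+2d/(3a)}\ge\frac{\zeta^2}{1+2\kappa\zeta}.
\]
Equivalently, $\sinh(\log(\zeta/z))\le\kappa z$, which implies $z/\zeta\ge e^{-\kappa z}$. Finally, $\int_\eta^\infty\phi(z)e^{-\kappa z}dz=e^{\kappa^2/2}\bar\Phi(\eta+\kappa)$.
\end{proof}

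We will also use Taylor's formula for $\eta^2$. With $D=\bar np-a$,
\begin{equation}\label{eq:eta}
\eta^2=2\int_0^D(D-s)\Bigl(\frac1{\bar np-s}+\frac1{\bar nq+s}\Bigr)ds .
\end{equation}
The right-hand side increases in $D$ and decreases in each of $\bar np$ and $\bar nq$.

\subsection*{Proof of Lemma~\ref{lem:rank}}

Let $\bar n=n+1$. Computability gives $\max\{p^n,q^n\}\le1/40$, so $n\ge6$. It also gives $\bar nq\ge3$, since otherwise
\[
n\log\frac1p<n\log\frac{n+1}{n-2}\le\frac{3n}{\sqrt{(n+1)(n-2)}}\le\frac{18}{\sqrt{28}}<\log40 .
\]
Likewise $\bar np\ge3$. Hence $(n-1)\min\{p,q\}\ge15/7$, and $a\equiv(n-1)p-1$ lies in $[8/7,\,n-4]$.

It suffices to show $S(a)>0.025$. Apply Lemma~\ref{lem:tail} with $b=\bar n-a\ge5$. The exponential factor exceeds $0.95$, and $0.95\,\bar\Phi(1.93)>0.0254$. So it is enough to show
\begin{equation}\label{eq:193}
\eta+\frac1{3\sqrt a}\le1.93 .
\end{equation}
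Here $D=2p+1$. Write $\eta^2=\eta^2(\bar n,p)$. By \eqref{eq:eta} this decreases in $\bar n$. It is convex in $p$, because $\KL$ is jointly convex and $a$ is affine in $p$. Direct evaluation gives
\[
\eta^2(7,3/7)<2.27,\qquad\eta^2(7,0.55)<2.61,\qquad\eta^2(8,0.65)<2.73 .
\]

\emph{Case $p\le0.55$.} If $p\le3/7$, then $\bar np\ge3$, $\bar nq\ge4$, and $D\le13/7$, so \eqref{eq:eta} gives $\eta^2\le\eta^2(7,3/7)$. If $p\ge3/7$, use $\bar n\ge7$ and convexity. Either way $\eta^2<2.61$. With $a\ge8/7$, the left-hand side of \eqref{eq:193} is below $1.616+0.312$.

\emph{Case $0.55<p\le0.65$.} Since $0.55^6>1/40$, we have $\bar n\ge8$ and $a\ge2.3$. Convexity gives $\eta^2<2.73$, so the left-hand side is below $1.653+0.220$.

\emph{Case $p>0.65$.} Here $\bar n(p-q)\ge3(2p-1)/q\ge2p+1$, so $a\ge\bar nq\ge3$. For $s\in[0,D]$ we then have $\bar np-s\in[\bar nq,\bar np]$, and the sum of the two fractions in \eqref{eq:eta} is at most $1/(\bar npq)$. Thus $\eta^2\le(2p+1)^2/(3p)\le3$, and the left-hand side is below $1.733+0.193$. \qed

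\subsection*{Proof of Theorem~\ref{thm:threshold}}

Let $\ell=\log(2/\alpha)$, $c=2\log2$, and $\bar n=n+1$. We must show that $\gamma^*(\alpha)\sim\ell/(c\log\ell)$.

\emph{Lower bound.} All $o(1)$ terms in this part are uniform over computable $(n,p)$. We may assume that $r^l$ is not an integer. Let $k=\lfloor r^l\rfloor$ and $\delta=\bar np-k=(m+1)p-kq$. If $\delta\le0$, Lemma~\ref{lem:tail} at the point $k/\bar n$ would give $S(k)\ge0.89\,\bar\Phi(1/3)$, contradicting $S(k)\le e^{-\ell}$ for large $\ell$. So $\delta>0$, and the lemma gives
\begin{equation}\label{eq:KLlow}
\bar n\,\KL(k/\bar n,p)\ge(1-o(1))\,\ell .
\end{equation}

We first show that $\delta\ge(1-o(1))\ell/c$, using $-\log(1-x)\le cx$ on $[0,1/2]$. If $p\le1/2$, convexity of $\KL(\cdot,p)$ bounds the left-hand side of \eqref{eq:KLlow} by $(\delta/p)\log(1/q)\le c\delta$. If $p>1/2$ and $\delta<\bar nq$, exchanging $p$ and $q$ increases the integrand in \eqref{eq:eta}. The left-hand side is then at most $\bar n\,\KL(q-\delta/\bar n,q)\le c\delta$. Finally, whenever $p>1/2$, computability gives
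\begin{equation}\label{eq:nq}
\bar nq\ge n\log(1/p)/c\ge\ell/c ,
\end{equation}
which settles the remaining case $\delta\ge\bar nq$.

Next we show that $R_+=1+\delta/(kq)\le1+8\delta^2/\ell$ for large $\ell$. If $p\le1/2$ or $k\ge\bar n/4$, then $kq\ge1/2$, using \eqref{eq:nq} when $p>1/2$; and $2\delta\le8\delta^2/\ell$. Otherwise $\delta>\bar n/4$, and \eqref{eq:nq} gives $1/(kq)\le c\bar n/\ell\le8\delta/\ell$.

With $t=\log R_+$, the inequality $e^t-1\ge t+t^2/2$ now yields
\[
\LM\bigl(kq,(m+1)p\bigr)-kq=\delta\Bigl(\frac1t-\frac1{e^t-1}\Bigr)\ge\frac\delta{2+t}\ge\frac{\delta}{2+\log(1+8\delta^2/\ell)} .
\]
The last expression increases in $\delta$, so it is at least $(1-o(1))\ell/(c\log\ell)$. Theorem~\ref{thm:CR}(i) and reflection give the lower bound on $\gamma^*(\alpha)$.

\emph{Upper bound.} Fix $\lambda>1$ and choose $\e_0\in(0,1)$ with $\log(1/\e_0)<\lambda(1-\e_0)$. Put
\[
n_0=\ell/\log2,\qquad n=\bigl\lceil n_0+(\e_0/2)\log_2n_0\bigr\rceil,\qquad p=e^{-\ell/n}.
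\]
Then $p\to1/2$ from above and $p^n=\alpha/2$. The CI is computable, and its upper endpoint is $X_{n:n}$, which falls below $\xi$ with probability exactly $\alpha/2$. It suffices to show that $r^l$ is not conservative for a suitable $F$.

From $2p=2^{(n-n_0)/n}$ we get $n\log(p/q)=\e_0\log n+O(1)$. For $k=1$, both $R_+$ and $R_-$ have exact order $n$. Proposition~\ref{prop:ideal}(i) therefore gives $\pi^I(\e)\asymp n^{\e-1}$, uniformly for $\e$ in compact subsets of $(0,1)$. Hence
\[
\frac{S(1+\e)}{\alpha/2}=\Bigl(\frac qp\Bigr)^n\Bigl[1+\frac{np}q\pi^I(\e)\Bigr]\asymp n^{\e-\e_0}.
\]
It follows that $r^l=1+\e$ with $\e\to\e_0$, and that $\pi^I(\e)=n^{-(1-\e_0)+o(1)}$.

Take $Q(u)=e^{4\gamma u}$ with $\gamma=\lambda n/(2\log n)$, so that $\gamma(F)=\gamma$. The observations are positive, so $\e X_{n:2}>\xi$ implies $T(r^l)>\xi$. By \eqref{eq:gaps},
\[
\pi^L(\e)\ge\Bigl(1-\frac{\log(1/\e)}{4\gamma q}\Bigr)^{n-1}=n^{-\log(1/\e_0)/\lambda+o(1)} .
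\]
This exceeds $\pi^I(\e)$ for small $\alpha$, so the two-sided CP is below $1-\alpha$. Thus $\gamma^*(\alpha)\le\gamma\sim\lambda\ell/(c\log\ell)$. Let $\lambda\downarrow1$. \qed

\subsection*{Proof of Theorem~\ref{thm:calib}}

The case $\theta=0$ is exact. Otherwise write $\e=\e_a$ and $\pi=\pi^L(\e)$. Use $\log(1/\pi)\le(1-\pi)/\pi$ in \eqref{eq:lyap}. Then do the same for $-X$, which exchanges $(k,p,\e,\pi)$ with $(m,q,1-\e,1-\pi)$. The two inequalities are
\[
\frac{kq}{mp+1}\cdot\frac\e{1-\e}\le\frac\pi{1-\pi}\le\frac{kq+1}{mp}\cdot\frac\e{1-\e}.
\]
By \eqref{eq:calib}, the upper bound equals $\theta/(1-\theta)$. So $\pi\le\theta$, and the log odds of $\theta$ and $\pi$ differ by at most
\[
\log\Bigl(1+\frac1{kq}\Bigr)+\log\Bigl(1+\frac1{mp}\Bigr)\le\frac1{kq}+\frac1{mp}.
\]
The logistic function has slope at most $1/4$, and $a-P(T(k+\e)>\xi)=b_k(\theta-\pi)$ by \eqref{eq:decomp}. \qed

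\section*{References}
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{0pt}}
\item Barlow, R.~E. and F.~Proschan (1966). Tolerance and confidence limits for classes of distributions based on failure rate. \emph{Annals of Mathematical Statistics} 37, 1593--1601.
\item Beran, R. and P.~Hall (1993). Interpolated nonparametric prediction intervals and confidence intervals. \emph{Journal of the Royal Statistical Society, Series B} 55, 643--652.
\item Chen, S.~X. and P.~Hall (1993). Smoothed empirical likelihood confidence intervals for quantiles. \emph{Annals of Statistics} 21, 1166--1181.
\item Cs\"org\H{o}, M. and P.~R\'ev\'esz (1978). Strong approximations of the quantile process. \emph{Annals of Statistics} 6, 882--894.
\item D\"umbgen, L., P.~Kolesnyk, and R.~A. Wilke (2017). Bi-log-concave distribution functions. \emph{Journal of Statistical Planning and Inference} 184, 1--17.
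\item Frey, J. and Y.~Zhang (2017). What do interpolated nonparametric confidence intervals for population quantiles guarantee? \emph{The American Statistician} 71, 305--309.
\item Goldman, M. and D.~M. Kaplan (2017). Fractional order statistic approximation for nonparametric conditional quantile inference. \emph{Journal of Econometrics} 196, 331--346. arXiv:1609.09035.
\item Hanson, D.~L. and L.~H. Koopmans (1964). Tolerance limits for the class of distributions with increasing hazard rates. \emph{Annals of Mathematical Statistics} 35, 1561--1570.
\item Hettmansperger, T.~P. and S.~J. Sheather (1986). Confidence intervals based on interpolated order statistics. \emph{Statistics \& Probability Letters} 4, 75--79.
\item Ho, Y.~H.~S. and S.~M.~S. Lee (2005). Calibrated interpolated confidence intervals for population quantiles. \emph{Biometrika} 92, 234--241.
\item Hutson, A.~D. (1999). Calculating nonparametric confidence intervals for quantiles using fractional order statistics. \emph{Journal of Applied Statistics} 26, 343--353.
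\item Jones, M.~C. (2002). On fractional uniform order statistics. \emph{Statistics \& Probability Letters} 58, 93--96.
\item Karlin, S. (1968). \emph{Total Positivity}. Stanford University Press.
\item Kershaw, D. (1983). Some extensions of W.~Gautschi's inequalities for the gamma function. \emph{Mathematics of Computation} 41, 607--611.
\item Laha, N., Z.~Miao, and J.~A. Wellner (2021). Bi-$s^*$-concave distributions. \emph{Journal of Statistical Planning and Inference} 215, 127--157. arXiv:2006.03989.
\item Nyblom, J. (1992). Note on interpolated order statistics. \emph{Statistics \& Probability Letters} 14, 129--131.
\item Pr\'ekopa, A. (1973). On logarithmic concave measures and functions. \emph{Acta Scientiarum Mathematicarum (Szeged)} 34, 335--343.
\item Stigler, S.~M. (1977). Fractional order statistics, with applications. \emph{Journal of the American Statistical Association} 72, 544--550.
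\item Temme, N.~M. (1992). Asymptotic inversion of the incomplete beta function. \emph{Journal of Computational and Applied Mathematics} 41, 145--157.
\end{list}

\end{document}
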